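\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Additive Query Complexities for Zeroth-Order\\ Finite-Sum Optimization with Small Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) algorithms for convex finite sums pay for the missing gradients with a factor of $d$, the dimension. We show that for nonnegative losses this factor can be replaced by an additive term. Consider $n$ convex $L$-smooth losses and an arbitrary convex regularizer. Let a minimizer have norm at most $R$ and average loss at most $\ell$, and put $\kappa=LR^2/\epsilon$ and $\rho=1+\ell/\epsilon$. First-order algorithms reach accuracy $\epsilon$ with about $Q=\min\{\kappa\rho,\,n+\sqrt{n\kappa}\}$ component gradients, and their ZO versions use about $dQ$ function values. We prove that $\Ot(Q+d^2\rho^2)$ values suffice whenever $\kappa\rho\le nd$. Thus, on large problems that are close to interpolation, function values are as useful as gradients, and the whole optimization costs less than one coordinate-wise estimate of the full gradient. For non-smooth $G$-Lipschitz losses we obtain $\Ot(\sqrt d\,\rho\,GR/\epsilon+d^2\rho^2)$. Lower bounds for randomized algorithms match both results up to logarithmic factors in explicit parameter ranges. They also show that the factor $d$ returns once the optimal loss is large.
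\end{abstract}

\section{Introduction}

We consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{F(x)=f(x)+r(x)=\frac1n\sum_{i=1}^n f_i(x)+r(x)\Big\},
\end{equation}
where the losses $f_i$ are convex and nonnegative, and $r$ is a known convex regularizer or constraint. Squared, logistic and hinge losses are examples. A zeroth-order (ZO) algorithm sees the losses only through values $f_i(x)$. The number of values it uses is its \emph{function query complexity} (FQC).

Let $x^*$ be a minimizer with $\|x^*\|\le R$ and $f(x^*)\le\ell$. The number $\ell$ bounds the loss alone and does not include the regularizer. The case $\ell=0$ is called interpolation. For a target accuracy $\epsilon$ and losses that are $L$-smooth or $G$-Lipschitz, we write
\[
\kappa=\frac{LR^2}{\epsilon},\qquad \chi=\frac{GR}{\epsilon},\qquad \rho=1+\frac{\ell}{\epsilon},\qquad Q=\min\{\kappa\rho,\ n+\sqrt{n\kappa}\}.
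\]
Smooth problems can be solved with $\Ot(Q)$ component gradients. The first entry of $Q$ is the small-loss rate of stochastic gradient descent \cite{sst}, and the second is the rate of accelerated variance reduction \cite{katyusha,ws}. Existing ZO algorithms either multiply such a rate by $d$ or apply a cutting-plane method to the whole sum, as shown in Table~\ref{t1}. For a single function, the factor $d$ is known to be necessary \cite{dorn,kerger,zzql}.

\begin{table}[t]
\caption{FQC for problem \eqref{problem}, up to logarithmic factors. Our bound for smooth losses assumes $\kappa\rho\le nd$. Corollary~\ref{cor:tight} gives the ranges in which our bounds are proved optimal.}
\label{t1}
\centering\small
\begin{tabular}{llc}
\toprule
Losses & Algorithms & FQC\\
\midrule
Smooth & SGD \cite{sst} with finite differences & $d\kappa\rho$\\
 & Accelerated variance reduction \cite{varag,aivr} & $d(n+\sqrt{n\kappa})$\\
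 & Cutting planes \cite{protasov,lsv} & $nd^2$\\
 & LazyCentroid (ours) & $\min\{\kappa\rho,\,n+\sqrt{n\kappa}\}+d^2\rho^2$\\
\midrule
Lipschitz & Two-point methods \cite{duchi,shamir} & $d\chi^2$\\
 & Cutting planes \cite{protasov,lsv} & $nd^2$\\
 & LazyCentroid (ours) & $\sqrt d\,\rho\chi+d^2\rho^2$\\
\bottomrule
\end{tabular}
\end{table}

Gu, Wei, Zhang, Chang and Huang \cite{gu} proposed a different goal for finite sums: an FQC in which $n$ and $d$ are added, at the price of a \emph{system error} that the algorithm does not remove. Their system error depends on the gradient of the smooth part at the optimum, and it vanishes with the smoothing parameter when $r=0$. Such an error cannot be sufficient, since some well-conditioned problems with $r=0$ need $\Omega(nd)$ values (Remark~\ref{rem:gu}). This leaves open whether an additive FQC is possible with any natural system error.

We show that it is possible, and that a fraction of the optimal loss is the error that works. At accuracy $\epsilon+\eta\ell$ we have $\rho\le1+1/\eta$, so the absence of gradients costs only $\Ot(d^2/\eta^2)$ additional queries. For example, if $n=\kappa=d^2$ and $\ell\le\epsilon$, every earlier bound for smooth losses in Table~\ref{t1} is at least $d^3$. Ours is $\Ot(d^2)$, which would be optimal even if each query returned a gradient.

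Our algorithm keeps a log-concave density and evaluates sampled losses at its centroid. The density has a Gaussian factor, so the centroid makes progress like a stochastic proximal point iterate. The density also lives in $\R^d$, so a volume argument limits how often it has to be changed. One function value decides whether a change is needed. Only $\Ot(d\rho^2)$ gradients are ever estimated, however many steps are taken.

\medskip
\noindent\textbf{Novelties.}
\begin{itemize}
\item We simulate a stochastic proximal step on a nonnegative convex loss with a single function value. The remaining cost is $\Ot(d^2\rho^2)$ values for the entire run (Theorems~\ref{thm:tilt} and~\ref{thm:frame}).
\item We reach the accelerated rate $n+\sqrt{n\kappa}$ without momentum and without a full gradient, which alone would cost $nd$ values. The algorithm skips most steps, but stops skipping a component once it has seen a large loss on it (Theorem~\ref{thm:zood} and Corollary~\ref{cor:smooth}).
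\item We prove lower bounds for both terms of the FQC, including the quadratic dependence on the optimal loss (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\textbf{Zeroth-Order Optimization.} Two-point methods use $\mathcal O(d\chi^2)$ values for Lipschitz losses, which is optimal if nothing is assumed about $\ell$ \cite{duchi,shamir}. ZO-Varag \cite{varag} attains $d$ times the accelerated finite-sum rate, and incremental methods handle composite problems \cite{zivr,aivr}. ZO stochastic gradient descent under interpolation is studied in \cite{batch}. A single convex function can be minimized with $\Ot(d^2)$ values \cite{protasov,lsv}, and recent lower bounds match this \cite{kerger,zzql,dorn}. Our stagewise argument follows the reductions of \cite{azh} and the ZO objective decrease (ZOOD) property of \cite{gu}, under which a solver contracts the objective gap up to an additive error.

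\smallskip
\noindent\textbf{Centroid and Proximal Methods.} Cutting through a centroid is classical \cite{grunbaum,ny,bv}. Exponential weights with a Gaussian prior reproduce gradient descent \cite{ew}. Linear models truncated at zero are used in the stochastic proximal methods of Asi and Duchi \cite{asi}, and refining a maximum of linear models goes back to Kelley \cite{kelley}. We use all of these ideas. Dong et al.\ \cite{dong} save gradient calls by choosing which component to cut, when each component depends on few coordinates.

\smallskip
\noindent\textbf{Sampling by Losses.} Sampling examples in proportion to their loss appears in \cite{mineiro}. Raising the weight of violated constraints is the idea of Clarkson's algorithm \cite{clarkson}. The closest additive bound we know is the sparsification of sums of norms with $\Ot(n+\mathrm{poly}(d))$ evaluations \cite{jlls}, which uses their symmetry and homogeneity. We know of no earlier such bound for general convex losses.

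\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B=\{x:\|x\|\le R\}$, $u_+=\max\{u,0\}$ and $\Delta(x)=F(x)-F(x^*)$. The notation $\Ot$ hides logarithmic factors in the parameters. We assume $\kappa,\chi\ge1$, by increasing $L$ or $G$ if necessary.

A query returns the exact value $f_i(x)$ for a chosen $i$ and $x\in\R^d$. Computation on known functions, including integration, is free. An algorithm has FQC $q$ if it makes at most $q$ queries and its output satisfies $\Delta\le\epsilon$ with probability at least $2/3$. It is enough to bound the error and the number of queries in expectation. Indeed, we can aim at $\epsilon/6$, stop at six times the bound on the expected cost, and apply Markov's inequality.

\begin{definition}[Moreau Envelope]
For a convex function $h$ and $\beta>0$, let $h^\beta(z)=\min_y\{h(y)+\|y-z\|^2/(2\beta)\}$. We put $h^0=h$.
\end{definition}

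\subsection{Assumptions}

We always assume A\ref{a1}, A\ref{a2}, and one of A\ref{a3} and A\ref{a4}. The constants in them are known.

\begin{assum}\label{a1}
Each $f_i:\R^d\to[0,\infty)$ is convex, and $r$ is proper, closed and convex.
\end{assum}
\begin{assum}\label{a2}
$F$ has a minimizer $x^*\in B$ with $f(x^*)\le\ell$.
\end{assum}
\begin{assum}\label{a3}
Each $f_i$ has an $L$-Lipschitz gradient.
\end{assum}
\begin{assum}\label{a4}
Each $f_i$ is $G$-Lipschitz.
\end{assum}

Put $M=\ell+6LR^2$ under A\ref{a3} and $M=2GR$ under A\ref{a4}. Then $f$ varies by at most $M$ on $B$. Under A\ref{a3} this follows from $\|\nabla f\|\le\sqrt{2L\ell}+2LR$ on $B$. Hence $x^*$ belongs to the known compact convex set
\[
K=\{x\in B:\ r(x)\le\min\nolimits_B r+M\}.
\]
We may assume that $K$ is not a point. Densities are taken with respect to Lebesgue measure on its affine hull.

\begin{definition}[Tilt and Gain]
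Fix $s>0$. A density on $K$ is \emph{admissible} if it is proportional to $\exp(-\|x\|^2/(2s^2)-U(x))$ with $U$ bounded and convex. Its mean is called its \emph{centroid}. For a bounded function $m$, the \emph{tilt} $p[m]$ is the density proportional to $pe^{-m}$, and the \emph{gain} is
\[
\Gamma_p(m)=-\log\E_p e^{-m}.
\]
\end{definition}

Convex tilts preserve admissibility, and gains add up:
\begin{equation}\label{chain}
\Gamma_p(m+m')=\Gamma_p(m)+\Gamma_{p[m]}(m').
\end{equation}

\subsection{ZO Cut Estimation}

Let $h$ be a known positive multiple of some $f_i$. A \emph{cut} of $h$ at $z\in K$ with tolerance $\zeta>0$ is an affine function $\phi$ such that $\phi\le h$ on $K$ and $\phi(z)\ge h(z)-\zeta$. For every $\zeta$, coordinate differences produce a cut with at most $4d+2$ queries in expectation (Lemma~\ref{lem:cut} in Appendix E). Cuts are the only expensive operation in our algorithms.

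\section{Zeroth-Order Centroid Framework}

We first describe one step of the framework and then the outer loop. Neither uses smoothness, except to compute cuts.

\subsection{ZO-Tilt}

Algorithm~\ref{alg:tilt} replaces an unknown loss $h$ by a known model $m$. If the loss at the centroid is small, it usually returns $m=0$, and occasionally returns a rescaled cut to compensate. If the loss is large, it refines the model until the gain is as large as a proximal step would give.

\begin{algorithm}[ht]
\caption{ZO-Tilt$(p,h,\lambda)$}\label{alg:tilt}
\begin{algorithmic}[1]
\STATE Query $H=h(z)$ at the centroid $z$ of $p$.
\IF{$H\le\lambda$ (a \emph{light} call)}
\STATE With probability $1-H/\lambda$, return $m=0$.
\STATE Otherwise compute a cut $\phi$ at $z$ with tolerance $\lambda H$, and return $m=(\lambda/H)\phi_+$.
\ELSE
\STATE (A \emph{heavy} call.) Compute a cut $\phi$ at $z$ with tolerance $\lambda H$, and set $m=\phi_+$.
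\LOOP
\STATE Let $\Gamma=\Gamma_p(m)$. Query $h(z')$ at the centroid $z'$ of $p[m]$.
\STATE If $\min\{H,\ h(z')+\|z'-z\|^2/(2s^2)\}\le(1+\lambda)\Gamma$, return $m$.
\STATE Compute a cut $\phi$ at $z'$ with tolerance $\lambda\Gamma/2$, and set $m\leftarrow\max\{m,\phi\}$.
\ENDLOOP
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tilt}
Let $p$ be admissible with centroid $z$, and let $0<\lambda\le1/1400$. Algorithm~\ref{alg:tilt} terminates almost surely and returns a convex $m\ge0$ with the following properties.
\begin{itemize}
\item[(a)] $\E\,m(x)\le h(x)$ for every $x\in K$.
\item[(b)] A light call has $\E\,\Gamma_p(m)\ge(1-341\lambda)h(z)$. A heavy call has $\Gamma_p(m)\ge(1-\lambda)h^{s^2}(z)$.
\item[(c)] The number of cuts is at most $C_0\Gamma_p(m)/\lambda$, where $C_0=4\cdot10^5$.
\end{itemize}
\end{theorem}

\subsection{LazyCentroid}

Algorithm~\ref{alg:lazy} takes a tolerance $\delta>0$, a number of steps $T$, and inspection probabilities $\pi_1,\dots,\pi_n\in(0,1]$. It uses the parameters
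\begin{equation}\label{params}
\eta=\frac{\delta}{\ell+\delta},\quad \lambda=\frac{\eta}{1400},\quad \Lambda=\log\Big(e+\frac{10M}{\delta}\Big),\quad s^2=\frac{R^2}{2d\Lambda},\quad w=\frac{4d\Lambda}{\delta T}.
\end{equation}
We also define an effective step size and a nominal number of cuts,
\[
\alpha=4ws^2=\frac{8R^2}{\delta T},\qquad N_0=\frac{5600\,C_0\,d\Lambda}{\eta^2}.
\]

\begin{algorithm}[ht]
\caption{LazyCentroid$(\delta,T,\pi)$}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE Let $p=p_0\propto\exp(-\|x\|^2/(2s^2))$ on $K$, and set $u_i=\pi_i$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Set $p\leftarrow p[wr]$, and let $z_t$ be the centroid of $p$.
\STATE Draw $i$ uniformly. With probability $1-u_i$, set $m_t=0$ and go to the next $t$.
\STATE Set $m_t=\text{ZO-Tilt}\big(p,\ (1+3\eta)wf_i/u_i,\ \lambda\big)$ and $p\leftarrow p[m_t]$.
\STATE If the call was heavy and $u_i<1$, \emph{promote} $i$ by setting $u_i=1$.
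\ENDFOR
\STATE Return $\bar z=\frac1T\sum_{t=1}^T z_t$.
\end{algorithmic}
\end{algorithm}

Let $u_{t,i}$ be the value of $u_i$ at the start of step $t$. We call $i$ \emph{heavy at step $t$} if $(1+3\eta)wf_i(z_t)/u_{t,i}>\lambda$, whether or not it is drawn. Put $\beta_{t,i}=\alpha/u_{t,i}$ in this case and $\beta_{t,i}=0$ otherwise. With $g_i$ the subgradient of $f_i$ at $\bar z$ of least norm, define
\[
\bar\beta_i=\frac1T\sum_{t=1}^T\beta_{t,i},\qquad \Err=\E\,\frac1{2n}\sum_{i=1}^n\bar\beta_i\|g_i\|^2 .
\]

\begin{theorem}\label{thm:frame}
Let $N$ be the expected number of cuts made by Algorithm~\ref{alg:lazy}. There is a finite number $A\ge0$ such that
\begin{equation}\label{master}
\E\Delta(\bar z)+\tfrac23A\le4\delta+\Err,\qquad \eta\,\E f(\bar z)\le A+\Err,\qquad N\le N_0A/\delta .
\end{equation}
The expected number of queries is at most
\begin{equation}\label{cost}
\frac Tn\Big(\sum_{i=1}^n\pi_i+N\Big)+(4d+3)N .
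\end{equation}
If all $\pi_i=1$, it is at most $T+(4d+3)N$.
\end{theorem}

\begin{remark}
If $\Err=\mathcal O(\delta)$, then the error is $\mathcal O(\delta)$ and $N=\mathcal O(N_0)$. The number $N_0$ depends on neither $T$ nor $n$. This is the source of the additive FQC.
\end{remark}

\section{Applications to Smooth and Lipschitz Losses}

It remains to choose $T$ and $\pi$ so that $\Err$ is small.

\subsection{Smooth Losses}

\begin{theorem}\label{thm:zood}
Suppose A\ref{a3} holds. Let $\kappa_\delta=LR^2/\delta$ and $T=\lceil64\kappa_\delta/\eta\rceil$. Given $\tilde x\in K$, run Algorithm~\ref{alg:lazy} with
\begin{equation}\label{pi}
\pi_i=\min\Big\{1,\ \frac{20}{T}\sqrt{\kappa_\delta\big(n\Lambda+N_0f_i(\tilde x)/\delta\big)}\Big\}.
\end{equation}
Then
\[
\E\Delta(\bar z)\le\tfrac18\Delta(\tilde x)+7\delta,\qquad
\eta\,\E f(\bar z)\le\tfrac13\Delta(\tilde x)+13\delta,\qquad
N\le N_0\big(11+\Delta(\tilde x)/\delta\big).
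\]
If instead all $\pi_i=1$, the same bounds hold with $\Delta(\tilde x)$ replaced by $0$.
\end{theorem}

The first inequality is a ZOOD property. The snapshot $\tilde x$ enters only through the $n$ values $f_i(\tilde x)$. Halving $\delta$ from one stage to the next gives our main result.

\begin{corollary}\label{cor:smooth}
Under A\ref{a3}, problem \eqref{problem} can be solved with FQC $\Ot(\kappa\rho+d^2\rho^2)$, and also with FQC
\[
\Ot\Big(n+\sqrt{n\kappa}+d^2\rho^2\Big(1+\frac{\kappa\rho}{nd}\Big)\Big).
\]
The hidden factors are $\mathcal O(\log^2(2\kappa\rho))$. In particular, the FQC is $\Ot(Q+d^2\rho^2)$ if $\kappa\rho\le nd$.
\end{corollary}

\begin{remark}
If $r$ is the indicator of a convex set, then $p$ changes only when a cut is made. A stage with $J$ cuts has at most $J+1$ distinct points $z_t$ and at most $J$ promotions. If values are stored, inspecting the promoted components costs at most $J(J+1)$ queries. Markov's inequality for $J$ then gives FQC $\Ot(n+\sqrt{n\kappa}+d^2\rho^4)$ with no restriction on $\kappa$.
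\end{remark}

\begin{corollary}\label{cor:sc}
Suppose A\ref{a3} holds and $F$ is $\gamma$-strongly convex. Then Corollary~\ref{cor:smooth} holds with $\kappa=1+L/\gamma$, up to further factors logarithmic in $\gamma R^2/\epsilon$.
\end{corollary}

\subsection{Lipschitz Losses}

\begin{corollary}\label{cor:lip}
Under A\ref{a4}, problem \eqref{problem} can be solved with FQC $\Ot(\sqrt d\,\rho\chi+d^2\rho^2)$.
\end{corollary}

\begin{remark}
Under interpolation, the two-point bound $d\chi^2$ is replaced by $\Ot(\sqrt d\,\chi+d^2)$. Corollary~\ref{cor:lip} and the first bound of Corollary~\ref{cor:smooth} use $\pi_i=1$ and do not involve $n$. They therefore also hold when $f$ is an expectation, provided each sampled loss can be evaluated repeatedly.
\end{remark}

\section{Lower Bounds}

The following bounds apply to all adaptive randomized algorithms, with queries anywhere in $\R^d$.

\begin{theorem}\label{thm:lower}
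There is a universal constant $C$ such that the following holds for $n\ge2$ and $d\ge C\log n$, even when $r$ is the indicator of $B$.
\begin{itemize}
\item[(a)] Under A\ref{a3} with $\kappa\ge C$, every algorithm has FQC
\[
\Omega\big(\min\{n,\kappa\rho\}+d\min\{n,\ \kappa\rho,\ d\rho^2/\log n\}\big).
\]
\item[(b)] Under A\ref{a4} with $\chi\ge C$, every algorithm has FQC $\Omega(\min\{n,\chi\sqrt{k_*}\}+dk_*)$, where $k_*=\min\{n,\chi^2,d\rho^2/\log n\}$.
\item[(c)] Under A\ref{a3} with $n\ge d$ and $\kappa\ge Cn$, every algorithm has FQC
\[
\Omega\big(\min\{\sqrt{n\kappa},\ n(d/\log n)^{1/3}\}\big),
\]
even if $\ell=0$.
\end{itemize}
The first terms in (a) and (b), and the bound in (c), remain valid if each query also returns a gradient.
\end{theorem}

Comparing with Corollaries~\ref{cor:smooth} and~\ref{cor:lip} gives the following. For smooth losses we use (a), together with (c) when $\kappa\ge Cn$.

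\begin{corollary}\label{cor:tight}
Let $n\ge2$, $d\ge C\log n$ and $\kappa,\chi\ge C$.
\begin{itemize}
\item Under A\ref{a3}, if $d\rho^2\le\min\{n,\kappa\rho\}$, $\kappa\rho\le nd$ and $\kappa\le nd^{2/3}$, the optimal FQC is $\tilde\Theta(Q+d^2\rho^2)$.
\item Under A\ref{a4}, if $d\rho^2\le\chi^2$ and $\sqrt d\,\rho\chi\le n$, the optimal FQC is $\tilde\Theta(\sqrt d\,\rho\chi+d^2\rho^2)$.
\end{itemize}
\end{corollary}

\begin{remark}
The first condition in each case marks the end of the additive regime. If it fails, Theorem~\ref{thm:lower} gives $\tilde\Omega(d\min\{n,\kappa\rho\})$ or $\tilde\Omega(d\min\{n,\chi^2\})$, so the dimension is again a factor.
\end{remark}

\begin{remark}\label{rem:gu}
Let $r=0$ and $f_i(x)=\frac12\|x\|^2-\sqrt n\ip{a_i}{x}$, with independent $a_i\sim\mathcal N(0,I/d)$ and $d$ large. These functions satisfy the assumptions of \cite{gu}, and the gradient term of the system error in that paper is zero. Here $x^*=n^{-1/2}\sum_ia_i$ has norm close to one. By \eqref{corr} below with $k=n_0=n$, after $nd/400$ queries the output satisfies $\ip{x^*}{\hat x}\le\|\hat x\|/4$ with probability at least $0.9$. Its error is then $\Omega(1)$. Hence the convex bound $\Ot(n\log\frac1\epsilon+\frac d\epsilon)$ of \cite{gu} cannot hold as stated. The quantity $\ell$ avoids this obstruction because it controls the individual gradients: $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le2L\ell$.
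\end{remark}

\section{Conclusion}

For convex finite sums of nonnegative losses, the price of using function values can be an additive term $\Ot(d^2(1+\ell/\epsilon)^2)$, and in the ranges of Corollary~\ref{cor:tight} this term is optimal. Our results count exact queries only. The algorithms use centroids and normalizing constants of explicit log-concave densities. Random walks can approximate these \cite{bv,lv}, but we have not analyzed such an implementation, and our constants are large. We also leave open the optimal FQC for $\kappa>nd^{2/3}$ or $\kappa\rho>nd$, and the case of non-convex losses.

\section*{Appendix A: Proof of Theorem \ref{thm:tilt}}

We use Lemma~\ref{lem:gain} from Appendix E. Every cut satisfies $\phi_+\le h$ on $K$, because $h\ge0$.

\smallskip
\noindent\emph{Light calls.} The case $H=0$ is trivial. Otherwise $\E m=\E\phi_+\le h$. If a cut is made, the affine function $(\lambda/H)\phi$ has mean in $[(1-\lambda)\lambda,\lambda]$ under $p$. By Lemma~\ref{lem:gain}(c),
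\[
\Gamma_p(m)\ge\lambda(1-341\lambda)\ge\lambda/2 .
\]
This proves (c). The cut is made with probability $H/\lambda$, which proves (b).

\smallskip
\noindent\emph{Heavy calls.} We always have $0\le m\le h$, which gives (a). Both entries of the minimum in the stopping test are at least $h^{s^2}(z)$, which gives (b) on termination.

Let $\Gamma_j$ be the gain after $j$ cuts. The first cut has mean in $[(1-\lambda)H,H]$, and $\lambda<H$. Lemma~\ref{lem:gain}(b) and (c) give
\begin{equation}\label{first}
\Gamma_1\ge\tfrac1{10}\min\{1,H\},\qquad \Gamma_1\ge H-341H^2 .
\end{equation}
Suppose the test fails after $j$ cuts. Let $p'=p[m]$ and let $\phi$ be the next cut. By Lemma~\ref{lem:gain}(a) and the failed test,
\[
\E_{p'}(\phi-m)\ge h(z')-\frac{\lambda\Gamma_j}{2}-\Gamma_j+\frac{\|z'-z\|^2}{2s^2}>\frac{\lambda\Gamma_j}{2}.
\]
The function $\phi-m$ is concave, and $\max\{m,\phi\}=m+(\phi-m)_+$. By \eqref{chain}, Lemma~\ref{lem:gain}(b) and $\Gamma_j\ge\Gamma_1$,
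\begin{equation}\label{incr}
\Gamma_{j+1}-\Gamma_j\ge\tfrac15\min\{1,\lambda\Gamma_j/2\}\ge\tfrac{\lambda}{100}\min\{1,H\}.
\end{equation}
Since $\Gamma_j\le\max_Kh$, the loop ends after a finite number $J$ of cuts.

If $H\ge1$, then \eqref{first} and \eqref{incr} give $J\le1+100\Gamma_J/\lambda\le110\Gamma_J/\lambda$. Now let $H<1$. The test can fail after $j$ cuts only if $\Gamma_j<H$. By \eqref{first} and \eqref{incr}, this forces $(j-1)\lambda H/100<341H^2$. Therefore
\[
J\le2+34100H/\lambda\le34102H/\lambda\le C_0\Gamma_J/\lambda ,
\]
where we used $\lambda<H\le10\Gamma_J$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:frame}}

Let $\Gamma_t\ge0$ be the gain of the tilt by $m_t$, and put $a=\frac1{wT}\E\sum_t\Gamma_t$. Write $\E_t$ for expectation conditional on the history before the index is drawn at step $t$. Component $i$ is inspected with probability $u_{t,i}/n$. By Theorem~\ref{thm:tilt}(a),
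\begin{equation}\label{unb}
\E_t\,m_t(x)\le(1+3\eta)wf(x)\qquad(x\in K).
\end{equation}
Since $\Gamma_p(m)\le\E_pm$, this also shows that $a$ is finite.

\smallskip
\noindent\emph{Upper bound on the gains.} Let $\nu$ be the law of $Y=(1-e^{-\Lambda})x^*+e^{-\Lambda}X$ with $X\sim p_0$. It is supported on $K$, and a change of variables gives
\[
\KL(\nu\|p_0)=\Lambda\dim K+\frac{\E\|Y\|^2-\E\|X\|^2}{2s^2}\le2d\Lambda=\frac{wT\delta}{2}.
\]
The convex function $r+(1+3\eta)f$ varies by at most $5M$ on $K$. Its mean under $\nu$ is therefore at most
\[
F(x^*)+3\eta\ell+5Me^{-\Lambda}\le F(x^*)+3\delta+\delta/2 .
\]
By Lemma~\ref{lem:gain}(a) and Jensen's inequality, the tilt by $wr$ at step $t$ has gain at least $wr(z_t)$. Adding all gains with \eqref{chain}, and using Lemma~\ref{lem:gain}(a) again, we get
\[
wT\,r(\bar z)+\sum_t\Gamma_t\le\Gamma_{p_0}\Big(wTr+\sum_tm_t\Big)\le\E_\nu\Big[wTr+\sum_tm_t\Big]+\KL(\nu\|p_0).
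\]
The measure $\nu$ is not random. Taking expectations and applying \eqref{unb} yields
\begin{equation}\label{up}
a+\E\,r(\bar z)\le F(x^*)+4\delta .
\end{equation}

\noindent\emph{Lower bound on the gains.} For $h=\theta f_i$ we have $h^{s^2}=\theta f_i^{\theta s^2}$. Here $\theta=(1+3\eta)w/u_{t,i}$, so $\theta s^2\le\alpha/u_{t,i}$. The envelopes of $f_i$ are nonnegative and decrease with their parameter. Also $(1-341\lambda)(1+3\eta)\ge1+2\eta$. Theorem~\ref{thm:tilt}(b) therefore gives
\[
\E_t\Gamma_t\ge(1+2\eta)\,\frac wn\sum_{i=1}^nf_i^{\beta_{t,i}}(z_t).
\]
Taking envelopes in $f_i(y)\ge f_i(\bar z)+\ip{g_i}{y-\bar z}$ shows that, for every outcome,
\[
f_i^{\beta_{t,i}}(z_t)\ge f_i(\bar z)+\ip{g_i}{z_t-\bar z}-\tfrac12\beta_{t,i}\|g_i\|^2 .
\]
The linear terms cancel in the average over $t$. Hence
\begin{equation}\label{down}
\E f(\bar z)\le\frac{a}{1+2\eta}+\Err .
\end{equation}

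Put $A=\eta a$. Adding \eqref{up} and \eqref{down}, and using $2/(1+2\eta)\ge2/3$, gives the first inequality of \eqref{master}. The second follows from \eqref{down} and $\eta\le1$. Theorem~\ref{thm:tilt}(c) gives $N\le C_0wTa/\lambda=N_0A/\delta$.

Each heavy call makes a cut, so the expected number of promotions is at most $N$. The expected number of inspections is thus $\sum_t\E\frac1n\sum_iu_{t,i}\le\frac Tn(\sum_i\pi_i+N)$, and it is always at most $T$. An inspection costs one query. Each cut costs at most $4d+2$ queries in conditional expectation and is followed by at most one query for the stopping test. This proves the bounds on the cost. \qed

\section*{Appendix C: Proofs of Theorem \ref{thm:zood} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:zood}]
Let $\tau_i$ count the steps at which $i$ is heavy and $u_{t,i}<1$, and put $\xi_i=\pi_i\tau_i/n$. At each such step, $i$ is promoted with conditional probability $\pi_i/n$, and after a promotion there are no more such steps. So $\E\xi_i$ is the probability that $i$ is promoted, and $\Pr(\tau_i>j)\le(1-\pi_i/n)^j$ for integers $j\ge0$. The latter gives $\Pr(\xi_i>v)\le e^{1-v}$ for $v\ge0$. It follows that
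\begin{equation}\label{xi}
\E\sum_i\xi_i\le N,\qquad \E(\xi_i-\Lambda)_+\le e^{1-\Lambda},\qquad \bar\beta_i\le\alpha+\frac{\alpha n\,\xi_i}{T\pi_i^2}.
\end{equation}

With $D_i$ as in Lemma~\ref{lem:smooth}, we have $\|g_i\|^2\le2Lf_i(\bar z)$. Splitting $g_i$ into $\nabla f_i(\bar z)-\nabla f_i(x^*)$, $\nabla f_i(x^*)-\nabla f_i(\tilde x)$ and $\nabla f_i(\tilde x)$ also gives
\[
\|g_i\|^2\le6L\big(D_i(\bar z)+D_i(\tilde x)+f_i(\tilde x)\big).
\]
We apply the first estimate to the term $\alpha$ in the bound on $\bar\beta_i$, and the second to the other term. Note that $\alpha L=8\kappa_\delta/T\le\eta/8$. If $\pi_i=1$ then $\xi_i=0$. If $\pi_i<1$ then \eqref{pi} gives
\[
\frac{3\alpha Ln}{T\pi_i^2}\le\frac{1}{16\,\big(\Lambda+N_0f_i(\tilde x)/(n\delta)\big)} .
\]
Consequently,
\[
\Err\le\frac\eta8\E f(\bar z)+\frac1{16}\,\E\Big[\frac1n\sum_i\frac{\xi_i}{\Lambda}\big(D_i(\bar z)+D_i(\tilde x)\big)+\frac{\delta}{N_0}\sum_i\xi_i\Big].
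\]
We have $\xi_i/\Lambda\le1+(\xi_i-\Lambda)_+$, $D_i\le2LR^2$ on $B$, and $4LR^2e^{1-\Lambda}\le\delta$. Using Lemma~\ref{lem:smooth}, \eqref{xi} and \eqref{master}, we obtain
\begin{equation}\label{self}
\Err\le\tfrac18(A+\Err)+\tfrac1{16}\big(\E\Delta(\bar z)+\Delta(\tilde x)+\delta+A\big).
\end{equation}

Put $V=\E\Delta(\bar z)+\frac23A$, so that $A\le\E\Delta(\bar z)+A\le\frac32V$. All quantities are finite, and \eqref{self} gives
\[
\Err\le\tfrac13V+\tfrac1{14}(\Delta(\tilde x)+\delta).
\]
Since $V\le4\delta+\Err$, we conclude that $V\le\frac18\Delta(\tilde x)+7\delta$. The three claims follow from $\E\Delta(\bar z)\le V$, $\eta\,\E f(\bar z)\le\frac32V+\Err$ and $N\le\frac32N_0V/\delta$. If all $\pi_i=1$, then all $\xi_i=0$ and the second term of \eqref{self} is absent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For the first bound, take $\delta=\epsilon/7$ and all $\pi_i=1$. Then $T=\mathcal O(\kappa\rho)$ and $N=\mathcal O(d\Lambda\rho^2)$, with $\Lambda=\mathcal O(\log(2\kappa\rho))$.

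For the second, let $S=\lceil\log_2(10\kappa)\rceil$ and $\delta_j=2^{S-j}\epsilon/10$ for $0\le j\le S$. Stage $j$ uses the tolerance $\delta_j$ and returns $x_j$. Stage $0$ takes all $\pi_i=1$. It has $T=\mathcal O(\rho)$, because $\delta_0\ge LR^2$. Each later stage uses \eqref{pi} with $\tilde x=x_{j-1}$. By Theorem~\ref{thm:zood} and induction,
\[
\E\Delta(x_j)\le10\delta_j,\qquad \E f(x_j)\le20(\ell+\delta_j),
\]
and each stage makes $\mathcal O(N_0)=\mathcal O(d\Lambda\rho^2)$ cuts in expectation. In particular $\E\Delta(x_S)\le\epsilon$.

A stage $j\ge1$ spends $n$ queries on \eqref{pi}. By concavity of the square root,
\[
\E\,\frac Tn\sum_i\pi_i\le20\sqrt{\kappa_{\delta_j}\big(n\Lambda+N_0\E f(x_{j-1})/\delta_j\big)}=\mathcal O\big(\sqrt{n\kappa\Lambda}+\sqrt{\kappa\rho N_0}\big).
\]
Moreover $\sqrt{\kappa\rho N_0}\le n+N_0\kappa\rho/n$. By \eqref{cost}, the stage costs $\mathcal O\big(n+\sqrt{n\kappa\Lambda}+N_0(d+\kappa\rho/n)\big)$ queries in expectation. Summing over the stages proves the claim.
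\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Suppose $x^*$ lies in a known ball of radius $R'$ with $\gamma R'^2/72>\epsilon$. Apply Corollary~\ref{cor:smooth} on this ball with accuracy $\gamma R'^2/72$. With probability at least $2/3$, the output is within $R'/6$ of $x^*$. As in \cite{ny}, repeat the run $j$ times and select an output that is within $R'/3$ of more than half of the outputs. With probability $1-e^{-\Omega(j)}$, such an output exists and is within $R'/2$ of $x^*$.

After $S=\mathcal O(\log(2+\gamma R^2/\epsilon))$ halvings, each with $j=\mathcal O(\log(2S))$, we have $\gamma R'^2/72\le\epsilon$. One more run with accuracy of order $\epsilon$ finishes the proof. In every run the parameter $\kappa$ is $\mathcal O(1+L/\gamma)$, and the parameter $\rho$ is $\mathcal O(1+\ell/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Take $\delta=\epsilon/4$, all $\pi_i=1$, and $T=\lceil4\sqrt{N_0}\,GR/\delta\rceil$. Then $\E\frac1n\sum_i\bar\beta_i$ equals $\alpha/T$ times the expected number of heavy calls, and this number is at most $N$. Therefore
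\[
\Err\le\frac{G^2\alpha N}{2T}\le\frac{4G^2R^2N_0}{\delta^2T^2}A\le\frac A4 .
\]
By \eqref{master}, $\E\Delta(\bar z)\le\epsilon$ and $A\le10\delta$. The expected cost is at most $T+10(4d+3)N_0$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:lower}}

Scale so that $R=1$, and fix the random seed of an algorithm with $q$ queries. We may assume that its output $\hat x$ lies in $B$. We construct a random instance such that, with probability more than $1/2$, the instance satisfies the assumptions and $\Delta(\hat x)>\epsilon$. Averaging over the seed then contradicts success probability $2/3$. Below, $c$ is a small universal constant and $C$ is large in terms of $c$.

\subsection*{Parts (a) and (b)}

For (a), set $n_0=\min\{n,\lfloor c\kappa\rho\rfloor\}$ and $k=\min\{n_0,\lfloor cd\rho^2/\log n\rfloor\}$. For (b), set $k=\min\{n,\lfloor c^2\chi^2\rfloor,\lfloor cd\rho^2/\log n\rfloor\}$ and $n_0=\min\{n,\lfloor c\chi\sqrt k\rfloor\}$. In both cases $1\le k\le n_0\le n$. It suffices to rule out $q\le\max\{n_0,kd\}/400$.

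\smallskip
\noindent\emph{The instance.} Put
\[
\theta=\frac{32\epsilon n_0}{\sqrt k},\qquad
b=\begin{cases}1/(2\sqrt k)&\text{if }\ell<256\epsilon,\\ \ell/(32\epsilon\sqrt k)&\text{if }\ell\ge256\epsilon.\end{cases}
\]
Define $\psi$ by $\psi(0)=0$ and $\psi'(v)=\theta\min\{1,2v_+/b\}$. This function is convex and nonnegative. It satisfies $\psi(v)\ge\theta(v-b/4)$, with equality for $v\ge b/2$.

Choose a uniformly random set $\mathcal I\subseteq\{1,\dots,n_0\}$ of size $k$ and independent vectors $a_i\sim\mathcal N(0,I/d)$. Base loss $i$ is $\psi(b-\ip{a_i}{x})$ if $i\in\mathcal I$, and zero otherwise. The instance consists of $\lfloor n/n_0\rfloor$ copies of each base loss, padded with zero losses. Thus
\[
f(x)=\frac{\omega}{n_0}\sum_{i\in\mathcal I}\psi(b-\ip{a_i}{x})\qquad\text{for some }\omega\in[1/2,1].
\]
With $\bar a=\frac1k\sum_{i\in\mathcal I}a_i$, we get
\begin{equation}\label{lin}
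f(x)\ge32\,\omega\epsilon\sqrt k\,\big(\tfrac34b-\ip{\bar a}{x}\big).
\end{equation}

Since $d\ge C\log n$, with probability at least $0.99$ all $\|a_i\|\le2$ and $\frac12\le\sqrt k\|\bar a\|\le2$. The losses are then $2\theta$-Lipschitz and $(8\theta/b)$-smooth. In both cases $b\ge\rho/(514\sqrt k)$, so $8\theta/b=\mathcal O(\epsilon n_0/\rho)$. For small $c$, our choice of $n_0$ gives A\ref{a3} in part (a) and A\ref{a4} in part (b).

\smallskip
\noindent\emph{The optimum.} If $\ell<256\epsilon$, then $k\le d/100$ for small $c$. With probability at least $0.99$, the matrix with rows $a_i$, $i\in\mathcal I$, has smallest singular value at least $1/2$. The equations $\ip{a_i}{x}=b$ then have a solution of norm at most $2b\sqrt k=1$, and its loss is zero.

If $\ell\ge256\epsilon$, let $x^\circ=\bar a/\|\bar a\|$. Each $a_i-\bar a$ is independent of $\bar a$ and has covariance at most $I/d$. So, outside a further event of probability $0.01$, all $i\in\mathcal I$ satisfy
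\[
\ip{a_i}{x^\circ}\le2/\sqrt k+\sqrt{2\log(100k)/d}\le b/2,
\]
where the last step uses $k\le cd\rho^2/\log n$. Then \eqref{lin} is an equality at $x^\circ$. Hence $x^\circ$ minimizes $f$ on $B$, and $f(x^\circ)\le32\epsilon\sqrt k\,b=\ell$.

In both cases A\ref{a2} holds. By \eqref{lin}, every $x\in B$ with $\ip{\bar a}{x}\le1/(4\sqrt k)$ has $\Delta(x)\ge2\epsilon$.

\smallskip
\noindent\emph{The information.} We follow the posterior mean, as is done for a single function in \cite{zzql}. Let a query of base loss $i$ at $x$ reveal whether $i\in\mathcal I$ and, if so, the number $\ip{a_i}{x}$. This determines the function value.

Let $W_i$ be the span of the points at which base loss $i$ has been queried. Given $\mathcal I$ and the answers, the projection of $a_i$ on $W_i$ is known for $i\in\mathcal I$. The orthogonal parts are independent and have their original Gaussian laws. Let $Z$ be the conditional mean of $k\bar a$. It is a martingale, and it changes only when some $W_i$ with $i\in\mathcal I$ gains a dimension. Each change has second moment $1/d$. So, at the end,
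\[
\E\|Z\|^2=\frac1d\,\E\sum_{i\in\mathcal I}\dim W_i\le\min\Big\{\frac qd,\ \frac{qk}{n_0}\Big\}\le\frac{k}{400}.
\]
For the second entry of the minimum, note that $\dim W_i\le d$ and that new indices are tested for membership in $\mathcal I$ as in sampling without replacement. At most $qk/n_0$ members are therefore found in expectation. This entry remains valid if a query reveals all of $a_i$, which proves the statement about gradients.

The conditional variance of $\ip{k\bar a}{\hat x}$ is at most $k/d\le k/400$. Thus $\E\ip{k\bar a}{\hat x}^2\le k/200$, and Markov's inequality gives
\begin{equation}\label{corr}
\Pr\big(\ip{\bar a}{\hat x}>1/(4\sqrt k)\big)\le0.08 .
\end{equation}
With probability at least $0.9$, the instance is valid and the algorithm fails. \qed

\subsection*{Part (c)}

We hide the links of a chain, of the kind used in \cite{nem,ws}, at random indices. Let
\[
k=\big\lfloor c\min\{\sqrt{\kappa/n},\ (d/\log n)^{1/3}\}\big\rfloor,\qquad a=1/\sqrt k,\qquad b=a/(2k).
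\]
Then $1\le k\le d/2\le n/2$. Suppose $q\le nk/100$. Choose uniformly random orthonormal vectors $v_1,\dots,v_k$ and distinct random indices $i_1,\dots,i_k$. Define
\[
K_1=\{x\in B:\ip{v_1}{x}\ge a\},\qquad K_j=\{x\in B:\ip{v_{j-1}-v_j}{x}\le b\}\quad(2\le j\le k).
\]
Let $f_{i_j}=\frac L2\mathrm{dist}(\cdot,K_j)^2$, and let every other loss be $\frac L2\mathrm{dist}(\cdot,B)^2$. All losses are convex and $L$-smooth, and they vanish at $a\sum_jv_j\in B$.

If $\ip{v_k}{x}\le b$, the violations of the $k$ linear inequalities sum to at least $a-kb=a/2$. Their normals have length at most $\sqrt2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gap}
f(x)\ge\frac{L}{2n}\cdot\frac{a^2}{8k}=\frac{L}{16nk^2}>\epsilon .
\end{equation}

Consider a modified oracle with phases $j=0,\dots,k$. In phase $j$, the pairs $(i_l,v_l)$ with $l\le j$ have been revealed. A query to $i_{j+1}$ reveals the next pair and starts the next phase. Queries to revealed indices, including the one just revealed, are answered correctly. All other queries are answered using $\frac L2\mathrm{dist}(\cdot,B)^2$.

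At the start of phase $j<k$, the index $i_{j+1}$ is uniform among at least $n/2$ candidates. The phase therefore ends within $2q/k$ queries with probability at most $4q/(nk)$. If $v_k$ is revealed within $q$ queries, at least $k/2$ phases are this short. By Markov's inequality, this has probability at most $8q/(nk)\le0.08$.

Let $\Pi$ be the projection onto $B$. Given the history, an unrevealed $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a query or output $x$, concentration on the sphere gives
\[
\Pr\big(|\ip{v_l}{\Pi x}|>b/2\big)\le2e^{-d/(64k^3)} .
\]
There are at most $(q+1)k\le n^3$ such events. For small $c$, none occurs with probability at least $0.99$. In that case every query $x$ in phase $j$ has $\Pi x\in K_l$ for all $l\ge j+2$. The projections of $x$ onto $K_l$ and onto $B$ then coincide, so the modified oracle returns the true values and gradients. With probability at least $0.9$, the true run thus equals the modified run and its output satisfies \eqref{gap}. \qed

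\section*{Appendix E: Auxiliary Lemmas}

\begin{lemma}\label{lem:cut}
Under A\ref{a3} or A\ref{a4}, a cut at any $z\in K$ with any tolerance $\zeta>0$ can be computed with at most $4d+2$ queries in expectation.
\end{lemma}

\begin{proof}
We may take $h=f_i$. Under A\ref{a3}, forward differences with step $\mu=\zeta/(LR\sqrt d)$ give $\hat g$ with $\|\hat g-\nabla h(z)\|\le\zeta/(2R)$. Take $\phi(x)=h(z)+\ip{\hat g}{x-z}-\zeta$.

Under A\ref{a4} we perturb the point, as in \cite{lsv}. Draw $y$ uniformly from $z+[-\sigma,\sigma]^d$. With $2d+1$ queries, compute the vectors $g^+$ and $g^-$ of forward and backward difference quotients at $y$ with step $\mu$. Every subgradient at $y$ lies coordinatewise between them.

We have $g_j^-(y)=g_j^+(y-\mu e_j)$ and $|g_j^+|\le G$. The laws of $y$ and $y-\mu e_j$ are within $\mu/(2\sigma)$ in total variation. Hence $\E(g_j^+-g_j^-)\le G\mu/\sigma$. With probability at least $1/2$ we therefore have $\|g^+-g^-\|_1\le\iota$, where $\iota=2dG\mu/\sigma$. Repeat until this holds, and take
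\[
\phi(x)=h(y)+\ip{g^+}{x-y}-(2R+\sigma\sqrt d)\,\iota .
\]
Then $\phi\le h$ on $B$, and $h(z)-\phi(z)\le2dG\sigma+(2R+\sigma\sqrt d)\iota$. Choosing first $\sigma$ and then $\mu$ small makes this at most $\zeta$.
\end{proof}

The next lemma uses three known facts. An admissible density has covariance at most $s^2I$, by the Brascamp--Lieb inequality \cite{bl}. Marginals of log-concave functions are log-concave \cite{prekopa}. A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$ everywhere \cite[Lemma 5.5]{lv}. Part (b) is a functional form of Gr\"unbaum's inequality \cite{grunbaum}.

\begin{lemma}\label{lem:gain}
Let $p$ be admissible with centroid $z$.
\begin{itemize}
\item[(a)] Let $m$ be bounded, and let $p'=p[m]$ have mean $z'$. For every probability measure $\nu$ on $K$,
\[
\E_{p'}m+\|z'-z\|^2/(2s^2)\le\Gamma_p(m)\le\E_\nu m+\KL(\nu\|p).
\]
\item[(b)] If $\phi$ is bounded and concave on $K$ and $a=\E_p\phi>0$, then $\Gamma_p(\phi_+)\ge\frac15\min\{1,a\}$.
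\item[(c)] If moreover $\phi$ is affine, then $\Gamma_p(\phi_+)\ge a-340a^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\E_\nu m+\KL(\nu\|p)=\Gamma_p(m)+\KL(\nu\|p')$. This proves the upper bound, with equality for $\nu=p'$. All linear tilts of $p$ have covariance at most $s^2I$, so $\log\E_pe^{\ip{v}{X-z}}\le s^2\|v\|^2/2$. Applying the upper bound to the function $-\ip{v}{\cdot-z}$ and the measure $p'$ gives
\[
\KL(p'\|p)\ge\ip{v}{z'-z}-s^2\|v\|^2/2 .
\]
Taking $v=(z'-z)/s^2$ proves the lower bound.

(b) Let $X\sim p$ and $P(t)=\Pr(\phi(X)\ge t)$. The function $P$ is log-concave, because it is a marginal of $p(x)\mathbf 1[t\le\phi(x)]$. For $v\in[0,1]$ we have $\Pr(P(\phi(X))\le v)\le v$, so $\E\log P(\phi(X))\ge-1$. Jensen's inequality gives $P(a)\ge1/e$. Therefore
\[
\Gamma_p(\phi_+)\ge\E_p(1-e^{-\phi_+})\ge e^{-1}(1-e^{-a})\ge\tfrac15\min\{1,a\}.
\]

(c) Write $\phi(X)=a(1+Z)$, where $Z$ is centered and log-concave with variance $\sigma^2$. If $\sigma\le26$, the inequality $1-e^{-v}\ge v-v^2/2$ gives
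\[
\E_p(1-e^{-\phi_+})\ge a-a^2(1+\sigma^2)/2\ge a-340a^2 .
\]
If $\sigma>26$, then $\Pr(Z\ge3)\ge1/e-3/\sigma\ge1/4$. Hence $\E_p(1-e^{-\phi_+})\ge\frac14(1-e^{-4a})\ge a-2a^2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Under A\ref{a3}, let $D_i(x)=f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}$. Then
\[
\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad \|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LD_i(x),\qquad \frac1n\sum_iD_i(x)\le\Delta(x).
\]
\end{lemma}

\begin{proof}
A nonnegative $L$-smooth function $h$ satisfies $0\le h(x-\nabla h(x)/L)\le h(x)-\|\nabla h(x)\|^2/(2L)$. Apply this to $f_i$ and to $D_i$. The last claim follows from $-\nabla f(x^*)\in\partial r(x^*)$.
\end{proof}

\end{document}
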